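# Sharp Horizon Thresholds for Statistical Inference After Pooled Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandit algorithm that pools data across the users of a longitudinal trial feeds its own sampling error back into the data it collects. Zhang, Janson and Murphy (2022) showed that standard estimators nevertheless remain consistent and asymptotically normal as the number of users $n$ grows, provided the number of decision times $T$ is fixed. We determine how large $T$ can be before each conclusion fails. We study two-armed Boltzmann exploration with steepness $\rho$, least squares updates, rewards in $[-1,1]$ and unrestricted delayed effects. Its worst-case adaptive sandwich variance is $\exp\{(6+o(1))(\rho^2T/\pi)^{1/3}\}$, and its critical horizon is

$$T_n^*=\frac{\pi(\log n)^3}{216\,\rho^2}.$$

Below $T_n^*$, the sample mean is consistent and attains the minimax error exponent. Above $T_n^*$, no estimator is asymptotically better in the worst case than ignoring the data. Asymptotic normality has its own sharp threshold at $T_n^*/8$. We also prove that adaptive sandwich intervals are valid up to horizons of order $(\log n)^3$ for general smooth least squares algorithms with states.

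## 1 Introduction

Digital intervention trials may randomize each participant hundreds of times. The randomization probabilities are often chosen by an online algorithm that fits a simple reward model to the data of all participants. Such a model usually ignores delayed effects of treatment. An error in the fitted model therefore changes the treatments, the treatments change later rewards, and those rewards change the next fit.

Zhang, Janson and Murphy (2022), henceforth ZJM, developed inference that accounts for this feedback. Their estimands are defined under the *target policies*, which the algorithm would use if it were run on the whole population. Their two main theorems give consistency and asymptotic normality, with a corrected variance called the *adaptive sandwich variance*. Outcomes may depend arbitrarily on a user's earlier treatments.

Both theorems keep $T$ fixed. The concentration inequality behind them carries a factor $\pi_{\min}^{-(T-1)}$, where $\pi_{\min}$ is the smallest action probability. This suggests that trouble might begin when $T$ is of order $\log n$. On the other hand, least squares gives new observations weight $1/t$, and recursions with such step sizes usually amplify errors only polynomially in $T$. This suggests that $T$ could be a power of $n$. We show that the correct order is $(\log n)^3$, and we find the constants.

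### 1.1 Our Contribution

The sharp results concern the Boltzmann algorithm that ZJM use as an example, in its version without covariates.

1. **A Sharp Limit on Estimation.** If $T/T_n^*\to u\in(0,1)$, the minimax mean squared error for the mean of an outcome in $[-1,1]$ is $n^{-1+u^{1/3}+o(1)}$. If $u>1$, it tends to $1$, the worst-case error of always reporting zero. The lower bound uses an explicit environment with one unknown scalar. It also rules out consistent estimation of excursion effects and least squares treatment effects when $u>1$.

2. **A Sharp, Earlier Limit on Asymptotic Normality.** If $u<1/8$, the normal limit of ZJM holds and their variance estimator is consistent. If $u>1/8$, the standardized error can diverge. This happens even for a *policy invariant* estimand, for which the fixed-$T$ theory says that pooling requires no variance correction.

3. **Growing-Horizon Inference for General Least Squares Algorithms.** With states and any finite action set, adaptive sandwich intervals are valid for $T$ up to a constant multiple of $(\log n)^3$. This order cannot be improved. If delayed effects have bounded duration, $T$ can be a power of $n$.

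## 2 Preliminaries

We use the potential outcomes model of ZJM. The action set $\mathcal A$ is finite. Each user has potential states $S_t(a_{1:t-1})$ and potential rewards $R_t(a_{1:t})\in[-1,1]$ for $t\le T$, where $T\ge2$. These collections are i.i.d. across the $n$ users. Their law $\mathcal P$ is called the *environment*. A user's observed history is $H_t=(S_r,A_r,R_r)_{r\le t}$, and $\mathbb P_n$ denotes the average over observed users.

The first action is drawn from a fixed policy $\pi_1$. After time $t$, the algorithm computes $\hat\beta_t\in\mathbb R^d$ from all users' histories. It then draws each user's next action from $\pi_{t+1}(\cdot,S_{t+1};\hat\beta_t)$, using fresh independent randomization.

For a deterministic sequence $\beta=(\beta_1,\dots,\beta_{T-1})$, let $E_\beta$ denote expectation for a user treated with the policies $\pi_{t+1}(\cdot,\cdot\,;\beta_t)$. The target sequence $\beta^*$ is defined in Section 3.2, and we write $E_*=E_{\beta^*}$.

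Norms are Euclidean or operator norms. The letter $\pi$ without a subscript is the usual constant, and $\kappa=\sqrt{2/\pi}$. The letters $C$ and $\gamma$ denote large and small positive constants that may change between occurrences. They never depend on $n$, $T$ or the environment.

## 3 Problem Statement

### 3.1 Inference Objective

Let $Y=f(H_T)$ for a known measurable function $f$ with values in $[-1,1]$. The estimand and its Z-estimator are

$$\theta^*=E_*Y,\qquad \hat\theta=\mathbb P_nY .$$

This is the ZJM framework with estimating function $Y-\theta$. For a given algorithm, define the minimax risk

$$\mathfrak R(n,T)=\sup_f\,\inf_{\tilde\theta}\,\sup_{\mathcal P}\,E(\tilde\theta-\theta^*)^2 .$$

The infimum is over all estimators based on the trial data. The estimator $\tilde\theta=0$ shows that $\mathfrak R(n,T)\le1$.

### 3.2 Policies Formed by the Algorithm

Given features $z_t=z(S_t,A_t)\in\mathbb R^d$, define

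$$\phi_t(H_t;\beta_t)=\frac1t\sum_{r\le t}(R_r-z_r^\top\beta_t)z_r .$$

The algorithm takes $\hat\beta_t$ to be the minimum-norm root of $\mathbb P_n\phi_t$. The target parameters are defined recursively by $E_*\phi_t(H_t;\beta_t^*)=0$. We write $\phi_t^*=\phi_t(H_t;\beta^*_t)$. Fix a constant $L\ge1$.

**Condition 1 (Bounded, Well-Conditioned Features).** For all $t$, we have $\|z_t\|\le L$ and $\Gamma_t:=E_*[t^{-1}\sum_{r\le t}z_rz_r^\top]\succeq I/L$.

**Condition 2 (Smooth Policies).** For all $t\ge2$, $a$ and $s$, the map $\beta\mapsto\log\pi_t(a,s;\beta)$ is twice continuously differentiable. Its gradient and Hessian have norm at most $L$.

Condition 1 gives $\|\beta_t^*\|\le L^2$, so the functions $\phi_t^*$ are uniformly bounded.

The **two-armed Boltzmann algorithm** has no states, $\mathcal A=\{0,1\}$ and $z_t=(A_t,1-A_t)$. Thus $\hat\beta_t=(\hat\beta_t^1,\hat\beta_t^0)$ lists the pooled mean rewards of the two arms. For a fixed $\rho>0$, the policies are

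$$\pi_1(1)=\tfrac12,\qquad \pi_{t+1}(1;\beta_t)=\operatorname{expit}\{\rho(\beta_t^1-\beta_t^0)\}.$$

**Remark 3.1 (Exploration).** Arm means lie in $[-1,1]$, so all realized and target action probabilities are at least $\pi_{\min}:=\operatorname{expit}(-2\rho)$. Conditions 1 and 2 therefore hold in every environment, with $L$ depending only on $\rho$. Up to a linear change of parameters, this is the clipped Boltzmann algorithm of ZJM with an intercept-only state and any clipping level below $\pi_{\min}$.

### 3.3 The Adaptive Sandwich Variance

For $s<T$, let $\ell_s=\nabla_\beta\log\pi_{s+1}(A_{s+1},S_{s+1};\beta_s^*)$. Define

$$V_{ts}=E_*[\phi_t^*\ell_s^\top]\quad(s<t<T),\qquad V_{Ts}=E_*[(Y-\theta^*)\ell_s^\top].$$

Let $B$ be the block lower triangular matrix with $B_{tt}=\Gamma_t$ and $B_{ts}=-V_{ts}$, indexed by times less than $T$. Let $K=B^{-1}$. The adaptive sandwich variance of ZJM is

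$$\sigma^2=E_*\iota^2,\qquad \iota=Y-\theta^*+\sum_{s<T}M_s\phi_s^*,\qquad M_s=\sum_{t=s}^{T-1}V_{Tt}K_{ts}. \tag{3.1}$$

Their estimator $\hat\sigma^2$ replaces $E_*,\beta^*,\theta^*$ by $\mathbb P_n,\hat\beta,\hat\theta$ throughout. The estimand is *policy invariant* if every $V_{Ts}$ is zero. In that case $\sigma^2$ is the ordinary variance of $Y$ under $E_*$.

## 4 Related Work

ZJM is the closest work. The model, the variance formula and the likelihood-ratio representation of policy changes are theirs. Zhang, Closser, Trella and Murphy (2024) show that standard estimators can be inconsistent already at $T=2$ when the learned policies do not converge, as with $\epsilon$-greedy and Thompson sampling. Our lower bounds concern a fixed smooth algorithm, whose policies converge for every fixed $T$, and the minimax bound applies to all estimators.

Ganesaraman and Kosorok (2026) analyze pooled online V-learning under correctly specified value functions, with either the number of batches or the number of users fixed. Guo and Xu (2026) study inference in misspecified contextual bandits, including under Boltzmann exploration. We are not aware of earlier sharp horizon thresholds for the estimands of ZJM.

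The nearest horizon lower bound we know comes from mean-field games. Yardim, Goldman and He (2024, Theorem 3.3) construct Lipschitz dynamics that amplify an initial $n^{-1/2}$ fluctuation exponentially in $T$. We also amplify a fluctuation at an unstable symmetric point, an idea familiar from urn models (Pemantle, 1990). In our setting, however, users interact only through a prescribed averaging algorithm, and we prove that exponential amplification is impossible.

Several tools are standard. Our use of orthogonal policy scores is an infinitesimal form of the relative entropy method for interacting systems (see Lacker, 2018). The constant $\sqrt{2/\pi}$ for weighted majorities is classical (O'Donnell, 2014, Chapter 5). The $n^{-1/4}$ accuracy needed for normality parallels the usual requirement on nuisance estimators (Newey, 1994). The minimax bound uses Le Cam's two-point method.

## 5 Main Results

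Set

$$c=(\rho^2/\pi)^{1/3}=(\rho^2\kappa^2/2)^{1/3},\qquad T_n^*=\Big(\frac{\log n}{6c}\Big)^3 .$$

We will show that the two-armed algorithm can amplify sampling error by a factor $G=\exp\{(3c+o(1))T^{1/3}\}$, and by no more. Estimation requires $G/\sqrt n$ to be small. Normality requires the second-order error $G^2/n$ to be small compared with $1/\sqrt n$. The two requirements are $G\ll n^{1/2}$ and $G\ll n^{1/4}$. Since $T$ is cubic in $\log G$, the corresponding horizons differ by a factor of eight.

### 5.1 Ideas Behind the Proofs

#### 5.1.1 The Cube Root

This calculation is motivation only. Suppose the target policies are fair coin flips, and perturb half the log odds at time $t$ by a small amount $h_t$. The score of the perturbation is a sum of independent terms, with variance $N_t^2=\sum_{j\le t}h_j^2$. If no term dominates, a reward in $[-1,1]$ can change its mean by at most about $\kappa N_t$. The sign of the score attains this bound.

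Least squares passes this change to the next policy with weight $1/t$. In continuous time, the worst case is therefore approximately

$$t\,h'=\rho\kappa N,\qquad (N^2)'=h^2 .$$

If $h$ and $N$ grow at a common, slowly varying rate $\lambda_t$, these equations give $2\lambda_t^3t^2=\rho^2\kappa^2$. Hence $\lambda_t=ct^{-2/3}$, whose integral is $3cT^{1/3}$.

#### 5.1.2 Unequal Allocation

An environment could first starve one arm and later favor it, so that this arm's running mean moves unusually fast. We must show that this cannot increase the constant. Let $P_t$ and $Q_t$ be the expected numbers of pulls of the two arms per user. We measure time by $\tau_t=2\sqrt{P_tQ_t}$. On this clock, every environment obeys the balanced equations above as inequalities, up to lower-order terms. Since $\tau_t\le t$, balanced allocation is the worst case.

### 5.2 Formal Statement of Results

Theorems 5.1–5.3 concern the two-armed Boltzmann algorithm. In Theorems 5.2–5.4, $T=T_n$ and $n\to\infty$.

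**Theorem 5.1 (Worst-Case Variance).** As $T\to\infty$,

$$\sup_{\mathcal P,f}\sigma^2=\exp\{(6c+o(1))T^{1/3}\}.$$

A single environment, not depending on $T$, attains this rate.

**Theorem 5.2 (Threshold for Estimation).** Suppose $T/T_n^*\to u\in(0,\infty]$.

(a) If $u<1$, then $\mathfrak R(n,T)=n^{-1+u^{1/3}+o(1)}$. The estimator $\hat\theta$ attains this rate.

(b) If $u>1$, then $\mathfrak R(n,T)\to1$.

**Theorem 5.3 (Threshold for Asymptotic Normality).** Suppose $T/T_n^*\to u\in[0,\infty]$.

(a) If $u<1/8$, then along every sequence of environments and outcomes with $\liminf\sigma>0$,

$$\frac{\sqrt n(\hat\theta-\theta^*)}{\sigma}\xrightarrow{D}\mathcal N(0,1),\qquad \frac{\hat\sigma}{\sigma}\xrightarrow{P}1 . \tag{5.1}$$

(b) If $u>1/8$, there are a fixed environment and times $t_n\le T$ such that the following holds for $Y=R_{t_n}$. The estimand is policy invariant and $\sigma^2\in[1/2,1]$, but $\sqrt n\,|\hat\theta-\theta^*|\to\infty$ in probability. If $u<1$, one can take $t_n=T$.

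**Theorem 5.4 (General Least Squares Algorithms).** Assume Conditions 1 and 2 and $\liminf\sigma>0$. There is $\gamma>0$, depending only on $L$, $d$ and $|\mathcal A|$, such that (5.1) holds in each of the following cases.

(a) $T\le\gamma(\log n)^3$.

(b) $T\le n^{\gamma/\sqrt k}$ for an integer $k\ge1$, and for every $r$ the law of $(S_r,A_r,R_r)$ under $E_\beta$ depends on $\beta$ only through $\beta_{r-k},\dots,\beta_{r-1}$.

The last condition holds, for example, when actions do not affect states and each reward depends only on the latest $k$ actions.

### 5.3 The Environment Behind the Lower Bounds

All of the lower bounds use one family $\{\mathcal P_\epsilon:|\epsilon|\le1\}$. Each user has a random sign $\xi$ with mean $\epsilon$. Write $X_t=2A_t-1$ and $w_j=\exp(3cj^{1/3})$. The rewards are

$$R_t=X_tJ_t,\qquad J_1=\xi,\qquad J_t=\operatorname{sgn}\Big(\sum_{j=1}^{t-2}w_jX_{j+1}\Big)\quad(t\ge2), \tag{5.2}$$

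with $\operatorname{sgn}(0)=0$. Treatment thus helps a user whose recent dosage is high and harms a user whose recent dosage is low. The dosage has a discount factor of about $1-ct^{-2/3}$. Only the treatment effect at the first decision time is unknown.

**Remark 5.5 (Treatment Effects).** In this family, the excursion effect

$$E_*[R_T(A_{1:T-1},1)-R_T(A_{1:T-1},0)]$$

equals $2E_*J_T$. The least squares treatment effect is $\beta_T^{*1}-\beta_T^{*0}$. The proof of Theorem 5.2(b) shows that neither has a uniformly consistent estimator when $u>1$. This remains true if the analyst sees every potential outcome of all $n$ users.

## 6 Discussion

For least squares algorithms, the guarantees of ZJM for outcome means extend well beyond logarithmic horizons. They do not extend to polynomial horizons without a further assumption, such as a limit on delayed effects. Between $T_n^*/8$ and $T_n^*$, estimation is still possible, but a small adaptive sandwich variance no longer implies an error of order $n^{-1/2}$.

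The results have limitations. They are worst-case statements, and the $o(1)$ terms absorb polynomial factors in $T$, so $T_n^*$ is not a finite-sample design rule. The exact constants are proved only for two arms without states. The upper bounds assume bounded rewards and smooth policies, which excludes clipping that binds. Finally, Theorem 5.3(b) concerns standardization by $\sigma$. We do not determine the worst-case coverage of intervals based on $\hat\sigma$ between the two thresholds.

### Overview of Appendices

- **Appendix A** bounds the sensitivity matrix $K$.
- **Appendix B** turns this bound into a finite-sample expansion of $\hat\theta$.
- **Appendix C** analyzes the environment (5.2).
- **Appendix D** proves Theorems 5.1–5.4.

## Appendix A: Sensitivity of the Target Policies

We use two preliminary facts. The first is a normal approximation bound (Chen, Goldstein and Shao, 2011, Theorem 3.1). If $W=\sum_j\xi_j$ has independent centered summands and variance one, then $|Eg(W)-Eg(\mathcal N(0,1))|\le3\sum_jE|\xi_j|^3$ for every 1-Lipschitz $g$. Take $g=|\cdot|$ and rescale. For any sum $W$ of independent centered variables bounded by $a$ in absolute value, we obtain

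$$\big|E|W|-\kappa(EW^2)^{1/2}\big|\le3a . \tag{A.1}$$

Second, let $0=\tau_0<\tau_1<\cdots$ have increments $\Delta_t=\tau_t-\tau_{t-1}\in[1/L,L]$. For fixed $\lambda>0$ and $a\in\mathbb R$, uniformly over such sequences,

$$\sum_{r\le t}\Delta_r\tau_r^{a}e^{3\lambda\tau_r^{1/3}}=\frac{1+o(1)}{\lambda}\,\tau_t^{a+2/3}e^{3\lambda\tau_t^{1/3}}\qquad(t\to\infty). \tag{A.2}$$

Indeed, the logarithmic derivative of $\tau^ae^{3\lambda\tau^{1/3}}$ tends to zero, so the sum is asymptotic to the corresponding integral. L'Hôpital's rule gives the asymptotics of that integral.

### A.1 A Grönwall-Type Inequality

**Lemma A.1 (Cube-Root Growth).** Let $(\tau_t)$ be as above. Let $\alpha>0$, $\lambda>(\alpha^2/2)^{1/3}$ and $G_t=\exp(3\lambda\tau_t^{1/3})$. Suppose $v_j\ge0$ vanishes for $j\le s$, and that for $t\ge s$,

$$v_{t+1}\le1+F_t(v),\qquad F_t(v):=\sum_{r\le t}\bigg\{\alpha\frac{\Delta_r}{\tau_r}\Big(\sum_{j\le r}\Delta_jv_j^2\Big)^{1/2}+\frac Lr\max_{j\le r}v_j\bigg\}.$$

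Then $v_{t+1}\le CG_t/G_s$ for $t\ge s$, where $C$ depends only on $\alpha$, $\lambda$ and $L$.

*Proof.* By (A.2),

$$\Big(\sum_{j\le r}\Delta_jG_j^2\Big)^{1/2}\sim(2\lambda)^{-1/2}\tau_r^{1/3}G_r,\qquad \sum_{r\le t}\frac{G_r}{r}=O(\tau_t^{-1/3}G_t).$$

A second use of (A.2) gives $F_t(G)/G_t\to\alpha(2\lambda^3)^{-1/2}<1$. Choose $t_0$ and $\vartheta<1$ such that $F_t(G)\le\vartheta G_t$ for $t\ge t_0$.

For $t<t_0$, the recursion bounds $v_{t+1}$ by a constant. Take $C$ larger than this constant and than $1/(1-\vartheta)$. Now let $t\ge\max(s,t_0)$, and suppose $v_j\le CG_j/G_s$ for all $j\le t$. Since $F_t$ is monotone and positively homogeneous,

$$v_{t+1}\le1+\vartheta CG_t/G_s\le CG_t/G_s .$$

Since $G_t\le G_{t+1}$, the induction continues. ∎

### A.2 Bounds on the Sensitivity Matrix

Call $1\le G_1\le\dots\le G_T$ an *amplification profile* with constant $L'$ if

$$\|K_{ts}\|\le L'G_t/G_s\qquad(s\le t<T).$$

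Write $G=G_T$. For any such profile, (3.1) gives

$$\|M_s\|\le CT\,G/G_s,\qquad|\iota|\le CT^2G . \tag{A.3}$$

**Lemma A.2 (Amplification Profiles).**

(a) Under Conditions 1 and 2, $G_t=\exp(Ct^{1/3})$ is a profile, with $C$ and $L'$ depending only on $L$.

(b) Under the additional assumption on delayed effects in Theorem 5.4(b), $G_t=t^{C\sqrt k}$ is a profile, again with $C$ and $L'$ depending only on $L$.

(c) For the two-armed Boltzmann algorithm and any $\lambda>c$, every environment has a profile with $G\le\exp(3\lambda T^{1/3})$. The constant $L'$ depends only on $\rho$ and $\lambda$.

*Proof.* Fix $s$ and a unit vector $\mathbf e$. Put $x_t=K_{ts}\mathbf e$, so that $x_t=0$ for $t<s$. Scores have conditional mean zero, so $W_r=\sum_{j<r}\ell_j^\top x_j$ is a martingale with respect to $(H_r)$ under $E_*$. The identity $BK=I$ gives $\Gamma_tx_t=\mathbf e\,1_{\{t=s\}}+E_*[\phi_t^*W_t]$. By the martingale property,

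$$\Gamma_tx_t=\mathbf e\,1_{\{t=s\}}+\frac1t\sum_{r\le t}E_*\big[(R_r-z_r^\top\beta_t^*)z_rW_r\big]. \tag{A.4}$$

*Part (a).* Orthogonality of martingale increments gives $E_*|W_r|\le L(\sum_{j<r}\|x_j\|^2)^{1/2}$. Insert this in (A.4) and use $1/t\le1/r$. Lemma A.1 then applies with $\tau_t=t$, $v_1=0$, $v_{j+1}=\|x_j\|/L$ and an $\alpha$ depending only on $L$.

*Part (b).* The covariance of $\ell_j$ with a bounded function of $(S_r,A_r,R_r)$ is the derivative of that function's mean with respect to $\beta_j$. It therefore vanishes for $j<r-k$. So only the last $k$ increments of $W_r$ contribute to (A.4). With $U_t=\max_{j\le t}\|x_j\|$, we obtain

$$U_t\le L+C\sqrt k\sum_{r=s+1}^t\frac{U_{r-1}}r .$$

Hence $U_t\le L\prod_{r=s+1}^t(1+C\sqrt k/r)\le L(t/s)^{C\sqrt k}$.

*Part (c).* Define

$$p_t=E_*A_t,\qquad q_t=1-p_t,\qquad P_t=\sum_{r\le t}p_r,\qquad Q_t=\sum_{r\le t}q_r .$$

Then $\Gamma_t=\operatorname{diag}(P_t,Q_t)/t$. Under $E_*$ the actions are independent, and

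$$W_r=\sum_{j\le r}h_j(X_j-E_*X_j),\qquad h_1=0,\quad h_{j+1}=\tfrac\rho2(x_j^1-x_j^0).$$

Since $A_r$ is independent of the centered variable $W_{r-1}$,

$$\big|E_*[(R_r-\beta_t^{*1})A_rW_{r-1}]\big|=\big|E_*[R_rA_rW_{r-1}]\big|\le p_rE_*|W_{r-1}| .$$

The increment $W_r-W_{r-1}$ contributes at most $4p_r|h_r|$. The same bounds hold for arm 0, with $q_r$ in place of $p_r$. Combine these bounds with (A.1) and (A.4), and use $P_t\ge P_r$ and $Q_t\ge Q_r$:

$$|x_t^1|+|x_t^0|\le\frac2{\pi_{\min}}+\sum_{r\le t}\Big(\frac{p_r}{P_r}+\frac{q_r}{Q_r}\Big)\bigg\{\kappa\Big(\sum_{j\le r}4p_jq_jh_j^2\Big)^{1/2}+10\max_{j\le r}|h_j|\bigg\}. \tag{A.5}$$

Now set $\tau_t=2\sqrt{P_tQ_t}\le t$. The function $(P,Q)\mapsto2\sqrt{PQ}$ is concave and homogeneous, and hence superadditive. Superadditivity and the tangent plane inequality at $(P_t,Q_t)$ give, respectively,

$$\Delta_t\ge2\sqrt{p_tq_t}\ge4p_tq_t,\qquad \frac{\Delta_t}{\tau_t}\ge\frac12\Big(\frac{p_t}{P_t}+\frac{q_t}{Q_t}\Big). \tag{A.6}$$

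Also $\tau_t^2-\tau_{t-1}^2\le4t$ and $\tau_t\ge2\pi_{\min}t$. Thus $2\pi_{\min}\le\Delta_t\le2/\pi_{\min}$.

Put $v_1=0$ and $v_{j+1}=\frac{\pi_{\min}}2(|x_j^1|+|x_j^0|)$, so that $|h_j|\le\rho v_j/\pi_{\min}$. By (A.5) and (A.6), this sequence satisfies the hypothesis of Lemma A.1 with $\alpha=\rho\kappa$ and an $L$ depending only on $\rho$. Since $(\alpha^2/2)^{1/3}=c$, the sequence $G_t=\exp(3\lambda\tau_t^{1/3})$ is a profile for every $\lambda>c$. ∎

## Appendix B: A Finite-Sample Expansion

Assume Conditions 1 and 2, and fix an amplification profile with constant $L'$. Let $n\ge3$ and $\Lambda=T\log n$. We write $a\lesssim b$, or $a=\tilde O(b)$, when $\|a\|\le\Lambda^Cb$ with $C$ depending only on $L$, $L'$, $d$ and $|\mathcal A|$.

### B.1 Coupling the Policies

Give each user independent uniform variables, one for each decision time, and select actions by inverting cumulative probabilities. For every deterministic $\beta$, this produces i.i.d. histories $H^{(i)}(\beta)$. The trial data can be realized as $H^{(i)}(\hat\beta)$.

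Let $\mathbb P_n^\beta$ denote the average over the histories $H^{(i)}(\beta)$. Write $\mathbb P_n^*=\mathbb P_n^{\beta^*}$ and $|\beta-\beta'|_t=\max_{s<t}\|\beta_s-\beta_s'\|$.

**Lemma B.1 (Local Deviations).** Let $T\le n$ and $n^{-1/2}\le\delta\le1$. Let $g$ be a function of $H_t$ with $|g|\le1$. With probability at least $1-n^{-4}$, the following hold simultaneously for all $\beta$ with $|\beta-\beta^*|_t\le\delta$.

(a) The fraction of users with $H_t^{(i)}(\beta)\ne H_t^{(i)}(\beta^*)$ is $\tilde O(\delta)$.

(b) $\mathbb P_n^\beta g-E_\beta g=\mathbb P_n^*g-E_*g+\tilde O(\sqrt{\delta/n})$.

(c) $E_\beta g=E_*g+\sum_{s<t}E_*[g\ell_s^\top](\beta_s-\beta_s^*)+\tilde O(\delta^2)$.

*Proof.* By Condition 2, cumulative action probabilities are $L$-Lipschitz in the parameter. Let $\mathcal E(\beta,\eta)$ be the event that, at some time $r\le t$ along the history $H(\beta)$, the user's uniform variable lies within $L\eta$ of a cumulative probability. This event has probability at most $2L|\mathcal A|T\eta$. Outside it, induction over decision times shows that $H_t(\beta')=H_t(\beta)$ whenever $|\beta'-\beta|_t\le\eta$. Hoeffding's inequality for the indicator of $\mathcal E(\beta^*,\delta)$ proves (a).

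For (b), take a $1/n$-net of the set $\{|\beta-\beta^*|_t\le\delta\}$ with at most $(3n)^{dT}$ points. At each net point $\beta'$, consider two variables:

- the difference $g(H_t(\beta'))-g(H_t(\beta^*))$, which is bounded by 2 and has variance at most $CT\delta$;
- the indicator of $\mathcal E(\beta',1/n)$, which has mean at most $CT/n$.

Apply Bernstein's inequality and a union bound over the net. All centered averages of the first variable are $\tilde O(\sqrt{\delta/n}+1/n)$, and all averages of the second are $\tilde O(1/n)$. Moving from $\beta$ to a nearest net point therefore changes both $\mathbb P_n^\beta g$ and $E_\beta g$ by $\tilde O(1/n)$. Since $1/n\le\sqrt{\delta/n}$, this proves (b).

For (c), write

$$E_\beta g=E_*\bigg[g\prod_{s<t}\frac{\pi_{s+1}(A_{s+1},S_{s+1};\beta_s)}{\pi_{s+1}(A_{s+1},S_{s+1};\beta_s^*)}\bigg].$$

Along the segment from $\beta^*$ to $\beta$, the second derivative is at most $(L^2T^2+LT)\delta^2$ in absolute value. Taylor's theorem gives (c). ∎

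### B.2 Expansion of the Estimator

**Proposition B.2 (Finite-Sample Expansion).** Let $\mu_Y(\beta)=E_\beta Y$. There is $C_0$, depending only on $L$, $L'$, $d$ and $|\mathcal A|$, with the following property. If $\Lambda^{C_0}G\le\sqrt n$, then with probability at least $1-1/n$,

$$|\hat\theta-\theta^*|\lesssim G/\sqrt n,\qquad|\hat\theta-\mu_Y(\hat\beta)|\lesssim1/\sqrt n, \tag{B.1}$$

$$\sqrt n\,\big|\hat\theta-\theta^*-\mathbb P_n^*\iota\big|+|\hat\sigma-\sigma|\lesssim Gn^{-1/4}+G^2n^{-1/2}. \tag{B.2}$$

*Proof.* We choose $C_0$ last. No implicit exponent below depends on it.

*Step 1: A good event.* Apply Hoeffding's inequality, with failure probability $n^{-4}$ each, to the $\mathbb P_n^*$-averages of the entries of

$$Y,\qquad \phi_t^*,\qquad t^{-1}\sum_{r\le t}z_rz_r^\top,\qquad \phi_t^*\ell_s^\top,\qquad (Y-\theta^*)\ell_s,\qquad \iota^2/G^2 .$$

Each average is within $\tilde O(n^{-1/2})$ of its mean. For the last function this uses (A.3). We can therefore fix $C_1$ so that $\delta_t:=\Lambda^{C_1}G_t/\sqrt n$ satisfies

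$$\Big\|\sum_{s\le t}K_{ts}\mathbb P_n^*\phi_s^*\Big\|\le\delta_t/2\qquad(t<T). \tag{B.3}$$

Also apply Lemma B.1 to the rescaled entries of $\phi_t^*$ at radius $\delta_t$, and to $Y$ at radius $\delta_T$. We have used at most $CT^2$ events. For large $C_0$, they all hold with probability at least $1-1/n$.

*Step 2: Policy parameters.* Let $D_t=\hat\beta_t-\beta_t^*$. We prove $\|D_t\|\le\delta_t$ for $t<T$ by induction. Suppose it holds at all earlier times.

By Lemma B.1(a), the sample Gram matrix satisfies $\hat\Gamma_t=\Gamma_t+\tilde O(G_t/\sqrt n)$. For large $C_0$, it has an inverse of norm at most $2L$. The normal equations and Lemma B.1(b,c) give

$$\hat\Gamma_tD_t=\mathbb P_n\phi_t^*=\mathbb P_n^*\phi_t^*+\sum_{s<t}V_{ts}D_s+\tilde O\big(G_t^{1/2}n^{-3/4}+G_t^2/n\big).$$

In particular, $D_t=\tilde O(G_t/\sqrt n)$. Replacing $\hat\Gamma_t$ by $\Gamma_t$ thus costs $\tilde O(G_t^2/n)$, and

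$$(BD)_t=\mathbb P_n^*\phi_t^*+\tilde O\big(G_t^{1/2}n^{-3/4}+G_t^2/n\big).$$

The same relation holds at earlier times. Multiplying by the triangular matrix $K$ and using the profile bound gives

$$D_t=\sum_{s\le t}K_{ts}\mathbb P_n^*\phi_s^*+\tilde O\Big(\frac{G_t}{\sqrt n}\big\{n^{-1/4}+Gn^{-1/2}\big\}\Big). \tag{B.4}$$

The implicit exponent is the same at every step, because the argument uses only the bounds $\|D_s\|\le\delta_s$. For large $C_0$, the remainder is at most $\delta_t/2$. Together with (B.3), this closes the induction.

*Step 3: The estimator.* Lemma B.1(b,c), applied to $Y$, gives

$$\hat\theta-\mu_Y(\hat\beta)=\mathbb P_n^*Y-\theta^*+\tilde O(G^{1/2}n^{-3/4}),\qquad \mu_Y(\hat\beta)-\theta^*=\sum_{t<T}V_{Tt}D_t+\tilde O(G^2/n).$$

These imply (B.1). Adding them and substituting (B.4) bounds the first term in (B.2).

*Step 4: The variance estimator.* Only a fraction $\tilde O(G/\sqrt n)$ of histories differ from their coupled versions. All parameter estimates have error $\tilde O(G/\sqrt n)$. The functions averaged in $\hat B$ and $\hat V_{Ts}$ are bounded and Lipschitz in these parameters near their targets. So every block of $\hat B-B$, and every $\hat V_{Ts}-V_{Ts}$, is $\tilde O(G/\sqrt n)$.

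Let $\mathcal G$ be block diagonal with blocks $G_tI$. The profile bound gives $\mathcal G^{-1}K\mathcal G=\tilde O(1)$. Since $\hat B-B$ is block lower triangular and $(G_t)$ is nondecreasing,

$$\mathcal G^{-1}(\hat B-B)\mathcal G=\tilde O(G/\sqrt n).$$

For large $C_0$, a Neumann series gives $\mathcal G^{-1}(\hat K-K)\mathcal G=\tilde O(G/\sqrt n)$. It follows that $\hat M_s-M_s=\tilde O(G^2/\sqrt n)$.

By Lemma B.1(a) and Step 2, the root mean square over users of

$$\phi_s(H_s^{(i)}(\hat\beta);\hat\beta_s)-\phi_s(H_s^{(i)}(\beta^*);\beta_s^*)$$

is $\tilde O(G_s^{1/2}n^{-1/4})$. The analogous bound for the centered outcome is $\tilde O(G^{1/2}n^{-1/4})$. The triangle inequality and (A.3) now give

$$\big|\hat\sigma-(\mathbb P_n^*\iota^2)^{1/2}\big|\lesssim G^2n^{-1/2}+\max_{s\le T}\frac G{G_s}G_s^{1/2}n^{-1/4}\le G^2n^{-1/2}+Gn^{-1/4}.$$

Finally, $|(\mathbb P_n^*\iota^2)^{1/2}-\sigma|\le|\mathbb P_n^*\iota^2-\sigma^2|^{1/2}\lesssim Gn^{-1/4}$ by Step 1. ∎

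## Appendix C: Analysis of the Lower Bound Environment

### C.1 The Target Recursion

In $\mathcal P_\epsilon$, define

$$b_t=E_*X_t,\qquad m_t=E_*J_t,\qquad y_t=\sum_{r\le t}m_r .$$

Keep the notation $p_t,q_t,P_t,Q_t$ from Appendix A. Under deterministic policies, $X_r$ and $J_r$ are independent. Hence $b_1=0$, $m_1=\epsilon$ and

$$\beta_t^{*1}-\beta_t^{*0}=\sum_{r\le t}\Big(\frac{p_r}{P_t}+\frac{q_r}{Q_t}\Big)m_r,\qquad b_{t+1}=\tanh\Big\{\frac\rho2(\beta_t^{*1}-\beta_t^{*0})\Big\}. \tag{C.1}$$

For $t\ge2$, the variable $J_t$ is odd and coordinatewise nondecreasing in the earlier signs $X_j$. So $m_t$ is odd and coordinatewise nondecreasing in the earlier biases $b_j$. By induction, changing the sign of $\epsilon$ changes the sign of every $b_t$, $m_t$ and $\beta_t^{*1}-\beta_t^{*0}$.

For the rest of this appendix, take $\epsilon>0$. Induction shows that all $b_t$ and $m_t$ are nonnegative. Thus $(y_t)$ is nondecreasing, $y_t\ge\epsilon$, and $P_t\ge Q_t\ge\pi_{\min}t$. By (C.1),

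$$\tanh\Big(\frac{\rho y_t}{2P_t}\Big)\le b_{t+1}\le\frac{Cy_t}t,\qquad 2P_t=t+\sum_{r\le t}b_r . \tag{C.2}$$

Let $N_r=(\sum_{j<r}w_j^2)^{1/2}$. By (A.2), $N_r\sim(2c)^{-1/2}r^{1/3}w_r$.

**Lemma C.1 (Response of the Majority).** Let $r\ge2$ and $x\in[0,1]$. If $b_{j+1}\ge xw_j/N_r$ for all $j<r$, then

$$m_{r+1}\ge x(\kappa-x-Cr^{-1/3}).$$

*Proof.* By monotonicity, we may take the biases to equal $xw_j/N_r$. Put $W=\sum_{j<r}w_jX_{j+1}/N_r$. The likelihood ratio with respect to fair signs is

$$\prod_{j<r}(1+xw_jX_{j+1}/N_r)=1+xW+\Xi,$$

where $\Xi$ collects the terms of degree at least two. Under fair signs, orthogonality gives $E\Xi^2\le e^{x^2}-1-x^2\le x^4$. Therefore $m_{r+1}\ge xE|W|-x^2$. Now apply (A.1) with $a=w_r/N_r$. ∎

### C.2 Growth of a Small Initial Effect

**Lemma C.2 (Growth).** For each $\lambda\in(0,c)$ there is $\zeta>0$ such that, for all sufficiently large $t$ and all $\epsilon\in(0,1]$,

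$$y_t\ge\min\{\epsilon e^{3\lambda t^{1/3}},\ \zeta t^{2/3}\}.$$

*Proof.* Fix $\nu\in(\lambda,c)$. Choose $\zeta>0$ so small that $2c\zeta/\kappa\le1$ and $c-2c^2\zeta/\kappa^2>\nu$. We may assume $y_t<\zeta t^{2/3}$. All $o(1)$ terms below refer to $t\to\infty$ and are uniform in $\epsilon$ and in the indices.

Let $r_0=\lceil t^{3/4}\rceil$. By (C.2), $\sum_{r\le t}b_r\le Ct^{2/3}\log t$. Hence $2P_r=(1+o(1))r$ for $r_0\le r\le t$.

Let $a_t$ be the minimum in the statement, and set

$$a_r=a_t\exp\{3\nu(r^{1/3}-t^{1/3})\}\qquad(r\le t).$$

We prove $y_r\ge a_r$ by induction. For $r\le r_0$ and large $t$,

$$a_r\le\epsilon\exp\{3(\lambda-\nu)t^{1/3}+3\nu r_0^{1/3}\}\le\epsilon\le y_r .$$

Suppose the claim holds through time $r$, where $r_0\le r<t$. Since $r^{-2/3}e^{3\nu r^{1/3}}$ is increasing for large $r$, we have $a_r\le\zeta r^{2/3}$. Also $a_j/w_j$ is decreasing in $j$. So for every $j<r$, (C.2) gives

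$$b_{j+1}\ge\tanh\Big(\frac{\rho a_j}{2P_r}\Big)\ge(1-o(1))\frac{\rho a_j}r\ge(1-o(1))\frac{\rho a_r}{rw_r}\,w_j .$$

Since $\rho/\sqrt{2c}=c/\kappa$, Lemma C.1 applies with

$$x=(c/\kappa+o(1))\,a_rr^{-2/3}\le2c\zeta/\kappa .$$

It yields

$$m_{r+1}\ge\big(c-2c^2\zeta/\kappa^2-o(1)\big)a_rr^{-2/3}.$$

For large $t$, this exceeds $a_{r+1}-a_r=(\nu+o(1))a_rr^{-2/3}$. Hence $y_{r+1}\ge a_{r+1}$. ∎

**Lemma C.3 (Amplification and Saturation).** Fix $\lambda\in(0,c)$.

(a) For all large $T$ and all $0<\epsilon\le e^{-3cT^{1/3}}$, we have $\min(b_T,m_T)\ge\epsilon e^{3\lambda T^{1/3}}$.

(b) If $\epsilon=e^{-3\lambda T^{1/3}}$, then $m_T\to1$ and $\liminf y_T/T>0$ as $T\to\infty$.

*Proof.* (a) Apply Lemma C.2 with an exponent $\nu\in(\lambda,c)$. For large $T$, we have $\epsilon e^{3\nu T^{1/3}}\le\zeta$. Using $y_j\ge\epsilon$ for the finitely many small $j$, we obtain $y_j\ge\gamma\epsilon e^{3\nu j^{1/3}}$ for all $j\le T$. By (C.2),

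$$b_{j+1}\ge\frac{\gamma\epsilon e^{3\nu j^{1/3}}}{T}\ge\frac{\gamma\epsilon e^{3\nu T^{1/3}}}{Tw_T}\,w_j\qquad(j<T).$$

Taking $j=T-1$ proves the bound on $b_T$, because $\nu>\lambda$. Next, Lemma C.1 applies at $r=T-1$ with $x$ of order $\epsilon e^{3\nu T^{1/3}}T^{-2/3}=o(1)$. It gives $m_T\ge\kappa x/2$, which proves the bound on $m_T$.

(b) Choose $\nu<c$ and $\delta\in(0,1/6)$ with $\nu(1-3\delta)^{1/3}>\lambda$. Let $t_1,t_2,t_3$ be $(1-3\delta)T$, $(1-2\delta)T$ and $(1-\delta)T$, rounded up.

We first record a bound for $t_2\le r<T$. If $b_{j+1}\ge b$ for $r-\delta T/2\le j<r$, where $0\le b\le1/2$, then

$$m_{r+1}\ge2\Phi(\gamma bT^{1/3})-1-CT^{-1/3}. \tag{C.3}$$

Here $\Phi$ is the standard normal distribution function. To prove (C.3), lower the biases to $b$ on this range and to zero elsewhere. The sum defining $J_{r+1}$ then has standard deviation between $N_r/2$ and $N_r$. By (A.2), its mean is at least $\gamma bT^{1/3}N_r$, and its summands are $O(T^{-1/3}N_r)$. The Berry–Esseen theorem gives (C.3).

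By Lemma C.2 with exponent $\nu$, we have $y_{t_1}\ge\zeta t_1^{2/3}$ for large $T$. So (C.2) gives $b_{j+1}\ge\gamma T^{-1/3}$ for $t_1\le j<T$. By (C.3), $m_{r+1}\ge\gamma$ for $t_2\le r<T$. Consequently $y_T\ge y_{t_3}\ge\gamma T$.

Now (C.2) gives $b_{j+1}\ge\gamma$ for $t_3\le j<T$. A second application of (C.3), at $r=T-1$, gives $m_T\to1$. ∎

## Appendix D: Proofs of the Main Theorems

If $T/T_n^*\to u<\infty$, then for each fixed $\lambda>0$,

$$e^{3\lambda T^{1/3}}=n^{(\lambda/c)u^{1/3}/2+o(1)},\qquad \Lambda=n^{o(1)}. \tag{D.1}$$

### D.1 Worst-Case Variance (Theorem 5.1)

The upper bound follows from (A.3) and Lemma A.2(c).

For the lower bound, fix $T$ and differentiate the estimand along $\mathcal P_\epsilon$ at $\epsilon=0$. For fixed policies, the law of $H_T$ under $\mathcal P_\epsilon$ has density $1+\epsilon\xi$ with respect to its law under $\mathcal P_0$, where $\xi=X_1R_1$.

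The equations defining $\beta^*$ are smooth in $(\epsilon,\beta)$. Their Jacobian in $\beta$ is $-B$, and their derivative in $\epsilon$ has blocks $E_*[\phi_s^*\xi]$. By the implicit function theorem,

$$\frac{d\theta^*}{d\epsilon}\Big|_{\epsilon=0}=E_*[Y\xi]+\sum_{s\le t<T}V_{Tt}K_{ts}E_*[\phi_s^*\xi]=E_*[\iota\xi]\le\sigma .$$

The outcomes $X_T$ and $J_T=X_TR_T$ have estimands $b_T$ and $m_T$, which vanish at $\epsilon=0$. Let $\epsilon\downarrow0$ in Lemma C.3(a). Since $\lambda<c$ is arbitrary, we obtain, in $\mathcal P_0$,

$$\sigma\ge\exp\{(3c-o(1))T^{1/3}\}\qquad\text{for }Y=X_T\text{ and for }Y=J_T. \tag{D.2}$$

This proves the theorem. ∎

### D.2 Threshold for Estimation (Theorem 5.2)

*Upper bound.* Let $u<1$, and take $\lambda>c$ close to $c$. By Lemma A.2(c) and (D.1), Proposition B.2 applies for large $n$. By (B.1), uniformly in $\mathcal P$ and $f$,

$$E(\hat\theta-\theta^*)^2\le\frac{\Lambda^CG^2}n+\frac4n\le n^{-1+(\lambda/c)u^{1/3}+o(1)} .$$

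Now let $\lambda\downarrow c$.

*Lower bounds.* Take $Y=X_TR_T$. Under $\mathcal P_{\pm\epsilon}$ the estimands are $\pm m_T$, where $m_T$ is computed under $\mathcal P_\epsilon$.

The data and all potential outcomes are functions of the $n$ signs $\xi^{(i)}$ and of independent randomization variables. These functions do not depend on $\epsilon$. The law of the signs under either environment has $\chi^2$-divergence $(1+\epsilon^2)^n-1$ from the law of fair signs. The total variation distance between the two data laws is therefore at most $\{(1+\epsilon^2)^n-1\}^{1/2}$.

For every real $a$, we have $\frac12\{(a-m_T)^2+(a+m_T)^2\}\ge m_T^2$. Integrating against the common part of the two laws gives

$$\mathfrak R(n,T)\ge m_T^2\Big(1-\sqrt{(1+\epsilon^2)^n-1}\Big). \tag{D.3}$$

If $u<1$, take $\epsilon=1/(2\sqrt n)$. The factor in parentheses exceeds $0.4$. For every $\lambda\in(0,c)$, Lemma C.3(a) and (D.1) give $m_T^2\ge n^{-1+(\lambda/c)u^{1/3}+o(1)}$. Letting $\lambda\uparrow c$ proves (a).

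If $u>1$, choose $\lambda\in(0,c)$ with $(\lambda/c)u^{1/3}>1$, and take $\epsilon=e^{-3\lambda T^{1/3}}$. Then $n\epsilon^2\to0$, while $m_T\to1$ by Lemma C.3(b). So (D.3) proves (b).

For this last pair of environments, the excursion effects are $\pm2m_T$. By (C.1), the least squares effects have opposite signs and magnitude at least $y_T/T$. Both separations stay bounded away from zero while the total variation distance tends to zero. This proves Remark 5.5. ∎

### D.3 Validity of the Normal Limit (Theorems 5.3(a) and 5.4)

In each case, Lemma A.2 supplies a profile for which $\Lambda^CGn^{-1/4}\to0$, where $C$ is any fixed exponent needed in Proposition B.2. For Theorem 5.3(a), this follows from (D.1) with $\lambda$ close to $c$, since $u^{1/3}/2<1/4$. For Theorem 5.4, it follows by choosing $\gamma$ small.

Proposition B.2 therefore applies, and the error in (B.2) tends to zero. The variables $\iota(H^{(i)}(\beta^*))$ are i.i.d. and centered, with variance $\sigma^2$. By (A.3), they are uniformly $o(\sigma\sqrt n)$. The Lindeberg central limit theorem and (B.2) give (5.1). ∎

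### D.4 Failure of the Normal Limit (Theorem 5.3(b))

It suffices to treat $1/8<u<1$. For $u\ge1$, apply that case to the first $\lfloor T_n^*/2\rfloor$ decision times.

Work in $\mathcal P_0$, where the target policies are fair coin flips. Under any deterministic policies, $X_T$ and $J_T$ are independent. Hence

$$\mu_{R_T}(\beta)=\mu_{X_T}(\beta)\,\mu_{J_T}(\beta). \tag{D.4}$$

Both factors vanish at $\beta^*$. So for $Y=R_T$ we have $\theta^*=0$, and every derivative $V_{Ts}$ is zero. The estimand is policy invariant, and $\sigma^2=E_*J_T^2$. This lies in $[1/2,1]$ for $T\ge3$: given the other signs, at most one value of $X_{T-1}$ makes the sum in (5.2) zero.

Put $\omega=u^{1/3}/2\in(1/4,1/2)$, and fix $0<\delta<(1/2-\omega)/2$. By Lemma A.2(c), there is a profile with $G\le n^{\omega+\delta}$ for large $n$.

Let $Y'$ be either $X_T$ or $J_T$, and let $\iota'$ and $\sigma'$ be the corresponding quantities in (3.1). By (D.2), $\sigma'\ge n^{\omega-o(1)}$. By Proposition B.2, with probability tending to one,

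$$\sqrt n\,\mu_{Y'}(\hat\beta)=\sqrt n\,\mathbb P_n^*\iota'+\tilde O\big(1+n^{\omega+\delta-1/4}+n^{2\omega+2\delta-1/2}\big).$$

By the choice of $\delta$, the remainder is $o(\sigma')$. Also $|\iota'|=o(\sigma'\sqrt n)$ by (A.3). Thus $\sqrt n\,\mu_{Y'}(\hat\beta)/\sigma'$ converges in distribution to a standard normal.

It follows that, for every fixed $\eta>0$, both factors in (D.4) at $\beta=\hat\beta$ have magnitude at least $n^{\omega-1/2-\eta}$ with probability tending to one. The second bound in (B.1), applied to $Y=R_T$, then gives

$$\sqrt n\,|\hat\theta-\theta^*|\ge n^{2\omega-1/2-2\eta}-n^{o(1)}$$

with probability tending to one. Choosing $\eta<\omega-1/4$ makes the right side diverge. ∎
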